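\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Sharp Thresholds of Polar Bit-Channels and\\ Tight Leakage Bounds for Polar Secrecy Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
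The analysis of polar secrecy codes is obstructed by bit-channels that are unreliable for Bob and yet informative to Eve. Polarization shows that they form a vanishing fraction of the $n$ indices. We prove a bound that holds for every index. Let the main channel $W^*$ be binary-input symmetric, with finite output alphabet or, more generally, satisfying a moment condition that includes the Gaussian channel. Let the wiretap channel $W$ be symmetric, degraded with respect to $W^*$, and of smaller capacity. Then Bob's Bhattacharyya parameter times Eve's capacity is at most $n^{-c}$ at every index, for some $c>0$, and so is the sum of these products. As a result, for uniform messages, the standard polar secrecy code with $r$ random bits leaks $nC(W)-r$ bits, up to an error of $2^{O((\log\log n)^2)}$. We also find, to the same accuracy, the largest equivocation of any polar secrecy code that meets a given union bound on Bob's error probability. Finally, quantum polar codes on the depolarizing channel are shown to have a single noise threshold: below it they need no preshared entanglement, and above it they need a linear amount.
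\end{abstract}

\section{Introduction}

Wyner's wiretap channel \cite{Wyner} is the basic model of physical layer security. Alice encodes a $k$-bit message $\bU$ into $n$ channel symbols. Bob receives them through a main channel $W^*$, and Eve obtains a sequence $\bZ$ through a wiretap channel $W$. Bob should recover $\bU$, while the mutual information security (MIS) leakage $I(\bU;\bZ)$ should be $o(k)$ for weak secrecy and $o(1)$ for strong secrecy \cite{Maurer}. If both channels are binary-input memoryless symmetric (BMS) and $W$ is degraded with respect to $W^*$, the secrecy capacity is $C_s=C(W^*)-C(W)$.

Mahdavifar and Vardy \cite{MV} attained $C_s$, under weak secrecy, with Ar{\i}kan's polar codes \cite{Arikan}. Their scheme places the message on an index set $\cA$, random bits on a set $\cR$ of size $r$, and zeros on the remaining set $\cB$. Mahdavifar and Abbasi \cite{MA} studied it at finite length and showed that, for uniform messages,
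\begin{equation}\label{eq:MA}
-\sum_{i\in\cB}C_i\le I(\bU;\bZ)-\bigl(nC(W)-r\bigr)\le\sum_{i\in\cR}(1-C_i),
\end{equation}
where $C_i$ is the capacity of Eve's $i$-th bit-channel. The upper bound, together with the scaling results of Hassani \emph{et al.} \cite{Hassani}, limits the growth of the leakage. The lower bound is useful only if the bit-channels that are frozen for Bob carry little information to Eve. Further finite-length evaluations appear in \cite{Luzzi,Mandalapu}.

Indices that are both unreliable and insecure are a recurring difficulty. They motivate the chaining construction of \cite{SV} and the concatenated scheme of \cite{SRR}. Their analogue in quantum polar codes consumes preshared entanglement \cite{RDR}. Renes, Sutter and Hassani \cite{RSH} gave one hierarchy of conditions under which there are $o(n)$ such indices, and another under which there are $\Omega(n)$. For general degraded pairs, the best published estimates we know count all unpolarized indices. Such a count is too large to make the lower bound in \eqref{eq:MA} useful.

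In this paper, we bound every index individually. We assume that $W$ is degraded with respect to $W^*$, that $C_s>0$, and that $W^*$ satisfies a moment condition which holds for all finite output alphabets and for the binary-input Gaussian channel. We prove that after a fixed number of polarization steps, an erasure channel fits between each bit-channel of Bob and the corresponding bit-channel of Eve, in the sense of Theorem~\ref{thm:sep}. It follows that every bit-channel has a sharp threshold:
\[
Z(W_i^*)\,C(W_i)\le\exp\bigl(-c\,(\log_2 n+1.2^{\rho(i)})\bigr),
\]
where $\rho(i)$ is the number of digit changes in the binary label of $i$. This makes \eqref{eq:MA} tight to within $n^{o(1)}$ bits for the codes of \cite{MA}. It also gives a converse for all polar secrecy codes that meet a union bound on the error probability. The separation theorem further yields a linear-or-zero law for entanglement assistance.

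For the binary erasure channel (BEC), Ordentlich and Roth \cite{OR} proved that every bit-channel has a sharp threshold. Comparison with erasure recursions at a finite level is the method of \cite{RDR,RSH}; our contribution is that a suitable comparison eventually succeeds on every branch. We use the mean-square error and its Efron--Stein decomposition in the way introduced by Reeves and Pfister \cite{RP} for Reed--Muller codes. Our ordering of mean-square error curves is the $\chi^2$ description of less noisy channels \cite{MP}.

Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:bit} proves the bounds on the bit-channels, and Section~\ref{sec:scal} applies them to the leakage. Section~\ref{sec:beyond} treats non-degraded eavesdroppers and quantum polar codes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation Convention}

The block length is $n=2^m$. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the channels, but never on the length or the index.

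Channel inputs are written as $\pm1$. For a BMS channel with uniform input $X$ and output $Y$, let $F=\E[X|Y]$ and $u=F^2$. The channel is a mixture of binary symmetric channels and is determined, up to equivalence, by the law of $u$. An output is \emph{perfect} if $u=1$. The mean-square error and the Bhattacharyya parameter are
\[
M(W)=1-\E u,\qquad Z(W)=\E\sqrt{1-u}.
\]
We use the standard inequalities
\begin{equation}\label{eq:basic}
M\le 1-C\le Z\le\sqrt M\le (1+M)/2 .
\end{equation}

\begin{definition}
Two BMS channels $(W^*,W)$ form a \emph{strict pair} if $W$ is degraded with respect to $W^*$, $C(W)<C(W^*)$, and $W^*$ satisfies $\E[(1-u)^{-1};\,u<1]<\infty$.
\end{definition}

The moment condition holds whenever $W^*$ has a finite output alphabet. It also holds for the Gaussian channel, where $(1-u)^{-1}$ is the squared hyperbolic cosine of a Gaussian variable.

\subsection{Polar Codes}

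Ar{\i}kan's transforms can be described as follows. Two children $X_1,X_2$ of the input $X$ are observed through independent copies of $W$, with outputs $Y_1,Y_2$. For $W_+$ we take $X_1=X_2=X$. For $W_-$ the children are uniform subject to $X_1X_2=X$. Iterating along a word $s$ over $\{+,-\}$ gives a channel $W_s$. The bit-channels $W_i$ correspond to the words of length $m$, and we identify indices with words. Let $\rho(s)$ be the number of adjacent unequal letters in $s$, and let $\bar s$ be $s$ with all signs reversed.

Put $f_+(z)=z^2$ and $f_-(z)=2z-z^2$, and let $f_s$ be their composition along $s$. Note that $f_{\bar s}(z)=1-f_s(1-z)$. We have $M(W_-)=f_-(M(W))$ and, with independent copies $u_1,u_2$ of $u$,
\begin{equation}\label{eq:Mplus}
M(W_+)=\E\frac{(1-u_1)(1-u_2)}{1-u_1u_2}\ge M(W)^2 .
\end{equation}
Together with the Bhattacharyya bounds of \cite{Arikan}, this gives
\begin{equation}\label{eq:rec}
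Z(W_s)\le f_s(Z(W)),\qquad M(W_s)\ge f_s(M(W)).
\end{equation}
The set of good indices is $\cG_n(W,\epsilon)=\{i:Z(W_i)<\epsilon\}$.

\subsection{Polar Secrecy Codes}

The polar secrecy code associated with disjoint sets $(\cA,\cR)$ applies the polar transform to a vector holding the message on $\cA$, uniform random bits on $\cR$, and zeros elsewhere. We write $k=|\cA|$ and $r=|\cR|$, and take the message to be uniform. Under successive cancellation (SC) decoding, Bob's error probability is at most $\sum_{i\in\cA\cup\cR}Z(W_i^*)$.

For a uniform input $\bV$ to the transform, set $I_\cD=I(\bV_\cD;\bZ|\bV_{\cD^c})$. The next statement is the content of \eqref{eq:MA}.

\begin{proposition}[\cite{MV,MA}]\label{prop:id}
We have $I(\bU;\bZ)=I_{\cA\cup\cR}-I_\cR$ and
\[
\sum_{i\in\cD}C_i\le I_\cD\le\min\{|\cD|,nC(W)\}.
\]
Moreover, $|\cD|-I_\cD$ is nondecreasing in $\cD$.
\end{proposition}
\begin{IEEEproof}
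By symmetry, the frozen bits may be taken uniform and revealed to Eve. The identity is then the chain rule. Expand $I_\cD$ by the chain rule in increasing order of the indices. Since the input bits are independent, the term of index $i$ is at least $C_i$. The upper bound is immediate, and $|\cD|-I_\cD=H(\bV|\bZ,\bV_{\cD^c})$.
\end{IEEEproof}

\section{Bounds on the Bit-Channels\\ of a Degraded Pair}\label{sec:bit}

We first treat erasure channels and then reduce every strict pair to that case.

\subsection{Erasure Channels}

For $\theta\ge1$ and every word $s$,
\begin{equation}\label{eq:power}
f_s(z^\theta)\le f_s(z)^\theta .
\end{equation}
This is a classical property of increasing events \cite{Grimmett}. Here it follows by induction, since convexity gives $(2z-z^2)^\theta+z^{2\theta}\ge2z^\theta$.

\begin{lemma}\label{lem:bec}
Let $0<a<b<1$. There is $c>0$ such that every word $s$ of length $m$ satisfies
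\[
f_s(a)\,(1-f_s(b))\le\exp\bigl(-c\,(m+1.2^{\rho(s)})\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $\ell(z)=\ln\frac z{1-z}$. Starting from $z_0\in[a,b]$, let $z_j$ be the value after $j$ letters, and let $D_j=d\ell(z_j)/d\ell(z_0)$. The left side of the claim is at most $\exp\bigl(\ell(f_s(a))-\ell(f_s(b))\bigr)$. It therefore suffices to show $D_m\ge1.2^{\rho(s)}$ and $D_m\ge cm$.

A plus step at $z$ multiplies $D$ by $2/(1+z)$, and a minus step multiplies it by $2/(2-z)$. Both factors are at least $1$. The pair $+-$ contributes $4/((1+z)(2-z^2))\ge3/2$, and the same bound holds for $-+$ by symmetry. There are at least $\rho(s)/2$ disjoint such pairs. Hence $D_m\ge1.2^{\rho(s)}$.

Differentiating \eqref{eq:power} at $\theta=1$ gives $zf_s'(z)\ln(1/z)\ge f_s(z)\ln(1/f_s(z))$. Applying this to each prefix of $s$ and of $\bar s$, we get
\[
D_j\ge c\ln\bigl(1/\min\{z_j,1-z_j\}\bigr).
\]
Call a step \emph{idle} if it is a plus at $z>3/4$ or a minus at $z<1/4$. An idle step multiplies $\min\{z,1-z\}$ by at least $7/4$. So a run of idle steps starting at time $j$ has length at most $KD_j$. Every other step multiplies $D$ by at least $8/7$. Summing over the runs and the steps between them,
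\[
m\le(1+K)D_m\sum_{l\ge0}(7/8)^l ,
\]
which completes the proof.
\end{IEEEproof}

\subsection{An Interpolating Family}

Suppose that the input of a BMS channel has variance $\lambda\in(0,1]$. Write its minimum mean-square error as $\lambda\phi(\lambda)$, and put $q=1-\phi$. Bayes' rule gives
\begin{equation}\label{eq:q}
q(\lambda)=\E\frac{\lambda u}{1-(1-\lambda)u}=\sum_{j\ge0}\lambda(1-\lambda)^j\,\E u^{j+1}.
\end{equation}
In particular, $\phi(\lambda)\ge\phi(1)=M$. Subscripts $\pm$ refer to the transformed channels. The minus transform squares each moment of $u$, so \eqref{eq:q} and Jensen's inequality give
\begin{equation}\label{eq:qminus}
q^2\le q_-\le q .
\end{equation}

For either transform, write $\E[X|X_1,Y_2]=\alpha+\beta X_1$ and $\lambda'=\Var(X_1|Y_2)$. Here $\alpha,\beta,\lambda'$ are functions of $Y_2$. The posterior mean of $X$ is
\begin{equation}\label{eq:affine}
\hat X=\alpha+\beta\,\E[X_1|Y_1,Y_2],
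\end{equation}
and consequently
\begin{equation}\label{eq:hybrid}
\lambda\phi_\pm(\lambda)=\E\Var(X|X_1,Y_2)+\E[\beta^2\lambda'\phi(\lambda')].
\end{equation}
Terms with $\lambda'=0$ are zero. The formula remains valid when the children use different channels, and the channel of the first child enters only through the last factor $\phi$. Replacing one child at a time, we see that a pointwise inequality between two curves $\phi$ is preserved by both transforms.

For a channel $Q$, let $Q^t$ be obtained by erasing each imperfect output with probability $1-e^{-t}$. Perfect outputs are kept. We write $Q^t_s$ for $(Q^t)_s$.

\begin{lemma}\label{lem:red}
For every strict pair there are $\tau>0$ and a finite-output BMS channel $Q$, degraded with respect to $W^*$, such that $M(Q)<M(W)$ and $M(Q^\tau_s)\le M(W_s)$ for all $s$.
\end{lemma}
\begin{IEEEproof}
The variable $F$ of $W$ is a conditional expectation of that of $W^*$. Hence every moment of $u$ is at least as large for $W^*$ as for $W$. Also $d=M(W)-M(W^*)$ is positive, since otherwise the two variables coincide and the capacities agree. By \eqref{eq:q}, $q_{W^*}\ge q_W+d\lambda$.

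Obtain $Q$ from $W^*$ by rounding each $u<1$ down to a point $u'$ of a finite grid. By \eqref{eq:q},
\[
q_{W^*}-q_Q\le\lambda\,\E\Bigl[\frac u{1-u}-\frac{u'}{1-u'};\,u<1\Bigr].
\]
The moment condition lets us choose the grid so that this is at most $d\lambda/2$. In particular, $M(Q)<M(W)$. Since $Q$ has finitely many outputs, $q_Q-q_{Q^t}\le Kt\lambda$. Thus $q_{Q^\tau}\ge q_W$ for some $\tau>0$, and this inequality passes to every word $s$.
\end{IEEEproof}

We now fix $Q$ and $\tau$. In the next two lemmas we assume that $Q$ is not a BEC, that is, $\Pr(0<u<1)>0$. Then $0<Z(Q^t_s)<1$ for all $s$ and $t$. A dot denotes the derivative in $t$.

\subsection{Reliable Bit-Channels}

We need the logarithmic Sobolev inequality for a product of finite probability spaces \cite{DSC}:
\begin{equation}\label{eq:lsi}
\Ent(g^2)\le K\sum_j\E\Var_j g .
\end{equation}
Here $\Ent(v)=\E v\ln v-\E v\ln\E v$, and $\Var_j$ is the variance in coordinate $j$. The constant depends only on a lower bound for the nonzero atoms of the factors.

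\begin{lemma}\label{lem:good}
There is $\zeta>0$ such that $Z(Q_s)<M(Q^{\tau/2}_s)$ whenever $s$ ends with a plus and $Z(Q_s^{\tau/2})\le\zeta$.
\end{lemma}
\begin{IEEEproof}
We first show that, uniformly in $s$ and $t\in[\tau/4,\tau/2]$, the function $Z=Z(Q^t_s)$ satisfies
\begin{equation}\label{eq:ode}
\dot Z\ge cZ\ln(1/Z).
\end{equation}
Unfold the transforms into a tree with root $X$, whose leaves $X_j$ are observed through $Q^t$. The admissible leaf vectors form a group under coordinatewise multiplication, and $X$ is a character of this group. Let $\sigma$ be the set of leaves with perfect outputs. Let $Z_\sigma$ be the Bhattacharyya parameter given $\sigma$, so that $Z=\E Z_\sigma$. The law of $\sigma$ does not depend on $t$.

Fix $\sigma$ and $j\notin\sigma$. Let $y$ range over the outputs of the other leaves, and put
\begin{align*}
\nu(y)&=\sqrt{P(y|X=1)P(y|X=-1)},\\
p_\pm(y)&=\Pr(X_j=1\,|\,X=\pm1,y).
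\end{align*}
Let $a_\pm$ be the laws of the output of leaf $j$ induced by $p_\pm$, and let $B(y)=\sum\sqrt{a_+a_-}$. Then $Z_\sigma=\sum_y\nu B$. Erasing leaf $j$ increases this by $\Delta_j=\sum_y\nu(1-B)$. Since $Z_\sigma$ is affine in the probability of keeping each leaf,
\[
\dot Z_\sigma=\sum_{j\notin\sigma}\Delta_j .
\]
Two laws at total variation distance $T$ have Bhattacharyya coefficient between $1-T$ and $1-T^2/2$. As $Q$ is not a BEC, the distance between $a_+$ and $a_-$ is at least $c|p_+-p_-|$. Hence
\begin{equation}\label{eq:soft}
\Delta_j\ge c\sum_y\nu\,(p_+-p_-)^2 .
\end{equation}

Still fixing $\sigma$, transmit the all-ones leaf vector, so that the outputs are independent. Let $g$ be the fourth root of the likelihood ratio of $X=-1$ to $X=1$. Let $g_j$ be the same quantity computed without leaf $j$. By the group symmetry, the law of $(g,g_j)$ is the same as under the conditioning $X=1$ alone. Thus $\E g^2=Z_\sigma$. Exchanging the two hypotheses shows that $\E g^2\ln g^2=0$. Using $|x^{1/4}-1|\le|x^{1/2}-1|$, we find
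\begin{align*}
\E\Var_jg&\le\E(g-g_j)^2\\
&=\sum_y\nu\sum a_+\bigl((a_-/a_+)^{1/4}-1\bigr)^2\le2\Delta_j .
\end{align*}
Inequality \eqref{eq:lsi} for the imperfect outputs now gives
\begin{equation}\label{eq:part1}
Z_\sigma\ln(1/Z_\sigma)\le K\dot Z_\sigma .
\end{equation}

Next we let $\sigma$ vary. We have $Z_{\sigma\cup\{j\}}=\sum_y\nu B_0$, where $B_0$ is the Bhattacharyya coefficient of the Bernoulli laws $p_\pm$. Since $B_0\le B\le1$, the triangle inequality in $L^2(\nu)$ and \eqref{eq:soft} give
\begin{align*}
\bigl(\sqrt{Z_\sigma}-\sqrt{Z_{\sigma\cup\{j\}}}\bigr)^2
&\le\sum_y\nu\,(1-\sqrt{B_0})^2\\
&\le\sum_y\nu\,(p_+-p_-)^2\le K\Delta_j .
\end{align*}
Applying \eqref{eq:lsi} to $\sigma\mapsto\sqrt{Z_\sigma}$ yields $\Ent(Z_\sigma)\le K\dot Z$. This and \eqref{eq:part1} prove \eqref{eq:ode}, because
\[
Z\ln(1/Z)=\Ent(Z_\sigma)+\E[Z_\sigma\ln(1/Z_\sigma)].
\]
Integrating \eqref{eq:ode} and writing $z=Z(Q_s^{\tau/2})$, we obtain
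\begin{equation}\label{eq:Zpow}
Z(Q_s)\le Z(Q_s^{\tau/4})\le z^{1+c}.
\end{equation}

It remains to compare $M$ with $Z$ after a plus step. For a BMS channel $V$, let $T(x)=\Pr(\sqrt{1-u}>x)$, so that $Z(V)=\int_0^1T$. The fraction in \eqref{eq:Mplus} is at least $\frac12\min\{1-u_1,1-u_2\}$. Hence $M(V_+)\ge\int_0^1xT(x)^2\,dx$. By the Cauchy--Schwarz inequality,
\[
\frac{Z(V)^2}4\le\Bigl(\int_{Z(V)/2}^1T\Bigr)^2\le M(V_+)\ln\frac2{Z(V)} .
\]
Since $s$ ends with a plus, $M(Q_s^{\tau/2})\ge z/(4\ln(2/\sqrt z))$. For small $z$ this exceeds the right side of \eqref{eq:Zpow}.
\end{IEEEproof}

\subsection{Unreliable Bit-Channels}

The next lemma shows that a minus step amplifies the sensitivity to $t$ when the channel is unreliable. The parameter $\epsilon$ accounts for the perfect outputs, which the interpolation does not touch.

\begin{lemma}\label{lem:step}
Let $\kappa,\Lambda>0$ and $\epsilon\ge0$. Suppose that $M(Q_s^t)\ge18\kappa$ and that the curve of $Q^t_s$ satisfies $\dot\phi\ge\Lambda\phi\,(q-\epsilon)$ for all $\lambda$. Then, for all $\lambda$,
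\begin{align*}
\dot\phi_+&\ge\Lambda\,\phi_+\,(q_+-2\epsilon),\\
\dot\phi_-&\ge(1+\kappa)\Lambda\,\phi_-\,(q_--\epsilon^2/\kappa).
\end{align*}
\end{lemma}
\begin{IEEEproof}
For any channel, the posterior mean $\hat X$ has variance $\lambda q$, and $\E[\hat X|X]$ is affine in $X$ with slope $q$. Therefore
\begin{equation}\label{eq:var}
\E\Var(\hat X|X)=\lambda\phi q .
\end{equation}
The two children play symmetric roles. Differentiating \eqref{eq:hybrid}, and applying \eqref{eq:affine} and \eqref{eq:var} conditionally on $Y_2$, we get
\begin{align}
\lambda\dot\phi_\pm&=2\E[\beta^2\lambda'\dot\phi(\lambda')]\notag\\
&\ge2\Lambda\,\E\Var(\hat X|X_1,Y_2)-2\Lambda\epsilon\,\E[\beta^2\lambda'\phi(\lambda')].\label{eq:der}
\end{align}
By \eqref{eq:hybrid}, the last expectation equals $\lambda\phi_+$ for a plus step and $\lambda(q-q_-)$ for a minus step.

Given $(X_1,X_2)$, the outputs $Y_1,Y_2$ are independent. Decompose the conditional variance of $\hat X$ as $A_1+A_2+J$. Here $A_j$ is the variance of the conditional mean of $\hat X$ given $Y_j$, and $J\ge0$ is the interaction term. The law of $\hat X$ given $(X_1,X_2)$ depends only on $X$. So \eqref{eq:var} gives $\E[A_1+A_2+J]=\lambda\phi_\pm q_\pm$, and
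\begin{equation}\label{eq:es}
2\E\Var(\hat X|X_1,Y_2)=2\E[A_1+J]=\lambda\phi_\pm q_\pm+\E J .
\end{equation}
With \eqref{eq:der}, this proves the claim for a plus step.

For a minus step, let $\mu=\E X$ and let $F_1,F_2$ be the variables $F$ of the two children. Then
\[
\hat X=\frac{\mu+F_1F_2}{1+\mu F_1F_2}.
\]
Keep $(X_1,X_2)$ fixed. Let $v,v'$ be the centered functions of $Y_2$ obtained by setting $F_1=d$ and $F_1=-d$. They are monotone in $F_2$ in opposite directions, so $\langle v,v'\rangle\le0$. Let $w$ be the centered conditional mean of $\hat X$ given $Y_2$. Then
\begin{align*}
\|v-w\|^2+\|v'-w\|^2&=\|v+v'-w\|^2-2\langle v,v'\rangle+\|w\|^2\\
&\ge A_2 .
\end{align*}
Now $J$ is the average over $F_1$ of the corresponding squared distance to $w$. Given $|F_1|=d$, each sign has probability at least $(1-d)/2\ge(1-d^2)/4$. Hence $J\ge MA_2/4$, where $M=M(Q^t_s)$. Likewise $J\ge MA_1/4$. It follows that
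\[
\E J\ge\tfrac M9\,\lambda\phi_-q_-\ge2\kappa\lambda\phi_-q_- .
\]
By \eqref{eq:qminus}, $q-q_-\le q(1-q)\le\phi_-\sqrt{q_-}$. Substituting in \eqref{eq:der} and \eqref{eq:es},
\[
\dot\phi_-\ge\Lambda\phi_-\bigl((1+2\kappa)q_--2\epsilon\sqrt{q_-}\bigr).
\]
The claim follows from $2\epsilon\sqrt{q_-}\le\kappa q_-+\epsilon^2/\kappa$.
\end{IEEEproof}

\subsection{Separation by Erasure Channels}

For a BEC, both $Z$ and $M$ equal the erasure probability. The next theorem thus places an erasure channel between each pair of bit-channels.

\begin{theorem}\label{thm:sep}
For every strict pair $(W^*,W)$ there is an integer $h$ such that
\[
Z(W_s^*)<M(W_s)
\]
for every word $s$ of length at least $h$.
\end{theorem}
\begin{IEEEproof}
Call $s$ \emph{separated} if it satisfies the inequality. By \eqref{eq:rec}, all extensions of a separated word are separated. By K\H{o}nig's lemma, it suffices to show that every infinite word has a separated prefix.

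Take $Q$ and $\tau$ from Lemma~\ref{lem:red}. If $Q$ is a BEC, then $Z(W^*)\le Z(Q)=M(Q)<M(W)$ and we are done. Otherwise, fix an infinite word with prefixes $s_j$. It is enough to find $j$ with $Z(Q_{s_j})<M(Q^\tau_{s_j})$.

Suppose that $\inf_jZ(Q^{\tau/2}_{s_j})=0$. Minus steps do not decrease $Z$, so arbitrarily small values are reached at plus steps. Lemma~\ref{lem:good} then applies.

Suppose instead that the infimum is positive. The word then has infinitely many minus letters. By \eqref{eq:basic}, there is $\kappa>0$ such that $M_j(t):=M(Q^t_{s_j})\ge18\kappa$ for all $j$ and all $t\in[\tau/2,\tau]$. We restrict $t$ to this interval, and write $\phi_j,q_j$ for the curves of $Q^t_{s_j}$.

We first control the perfect outputs. Let $\pi_0$ be their probability under $Q$. Their probability under $Q^t_{s_j}$ is $\pi_j=f_{\bar s_j}(\pi_0)$. Since $Q$ is not a BEC, $y_0:=1-Z(Q^\tau)>\pi_0$. Choose $x_0\in(\pi_0,y_0)$ and $\theta>1$ with $\pi_0\le x_0^{2\theta-1}$. Put $x_j=f_{\bar s_j}(x_0)$ and $y_j=f_{\bar s_j}(y_0)$. By \eqref{eq:basic} and \eqref{eq:rec},
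\begin{equation}\label{eq:xy}
x_j\le y_j\le1-M_j(t)\le1-18\kappa .
\end{equation}
Lemma~\ref{lem:bec} therefore gives $x_j\to0$, and \eqref{eq:power} gives $\pi_j\le x_j^{2\theta-1}$. Set $\epsilon_j=\kappa x_j^\theta$. Choose $j_0$ such that $\pi_j\le\epsilon_j$ and $(2-x_j)^\theta\ge2$ for all $j\ge j_0$. From then on, $\epsilon_{j+1}\ge2\epsilon_j$ at plus steps and $\epsilon_{j+1}=\epsilon_j^2/\kappa$ at minus steps.

Next, for each $j$ there is $c_j>0$ with $\dot\phi_j\ge c_j\lambda$ for all $t$ and $\lambda$. For $j=0$ this follows from \eqref{eq:q}. For the induction step, the equality in \eqref{eq:der} gives
\[
\lambda\dot\phi_{j+1}\ge2c_j\,\E\Cov(X,X_1|Y_2)^2 .
\]
The expectation is at least $\lambda^2M_j^2$ for a plus step, and equals $\lambda^2(1-M_j)$ for a minus step. Also, $q_j-\pi_j\le K_j\lambda$ by \eqref{eq:q}, since the output alphabet is finite. Consequently,
\begin{equation}\label{eq:ind}
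\dot\phi_j\ge\Lambda_j\,\phi_j\,(q_j-\epsilon_j)
\end{equation}
holds at $j=j_0$ for some $\Lambda_{j_0}>0$. By Lemma~\ref{lem:step} it holds for all later $j$, with $\Lambda_j$ multiplied by $1+\kappa$ at each minus step. Thus $\Lambda_j\to\infty$.

Finally, take $\lambda=1$ in \eqref{eq:ind}. By \eqref{eq:xy}, $\epsilon_j\le(1-M_j)/2$, so $\dot M_j\ge9\kappa\Lambda_j(1-M_j)$. For large $j$, integration and \eqref{eq:basic} give
\[
1-M_j(\tau)<\tfrac12\bigl(1-M_j(\tau/2)\bigr)\le1-Z(Q^{\tau/2}_{s_j}).
\]
Since $Z(Q_{s_j})\le Z(Q_{s_j}^{\tau/2})$, the prefix $s_j$ is separated.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every strict pair there is $c>0$ such that, for all large $m$ and every index $i$,
\[
Z(W_i^*)\,C(W_i)\le\exp\bigl(-c\,(m+1.2^{\rho(i)})\bigr).
\]
\end{theorem}
\begin{IEEEproof}
Take $h$ from Theorem~\ref{thm:sep}. For each word $p$ of length $h$, choose $Z(W^*_p)<a_p<b_p<M(W_p)$. If $i$ is $p$ followed by $s$, then \eqref{eq:basic} and \eqref{eq:rec} give
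\[
Z(W_i^*)\le f_s(a_p),\qquad C(W_i)\le1-f_s(b_p).
\]
Apply Lemma~\ref{lem:bec}. There are finitely many $p$, the length of $s$ is $m-h$, and $\rho(s)\ge\rho(i)-h$.
\end{IEEEproof}

From now on, $\eta_n$ denotes a positive quantity that is at most $2^{O((\log\log n)^2)}$. In particular, $\eta_n\le n^{o(1)}$.

\begin{corollary}\label{cor:count}
For every strict pair and all large $n$:
\begin{itemize}
\item[(i)] for each fixed $d$, at most $\eta_n$ indices satisfy $Z(W_i^*)C(W_i)\ge n^{-d}$;
\item[(ii)] $\sum_i\sqrt{Z(W_i^*)C(W_i)}\le n^{-c}$ for some $c>0$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
An index counted in (i) has $\rho(i)=O(\log m)$, and at most $2m^\rho$ words have $\rho$ sign changes. For (ii), use (i) with $d=4$. The counted indices contribute at most $\eta_ne^{-cm/2}$, and the others at most $1/n$.
\end{IEEEproof}

\noindent\textbf{Remark 1.} The polynomial rate cannot be improved in general. Let $W^*$ and $W$ be BECs with erasure probabilities $0<a<b<1$. Take $h$ plus letters followed by $\lfloor2^h\log_2(1/b)\rfloor$ minus letters. For large $h$, this index has $C(W_i)\ge1/4$ and $Z(W_i^*)\ge a^{2^h}\ge n^{-O(1)}$.

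\smallskip
\noindent\textbf{Remark 2.} SC decoding has a sharp threshold for every choice of information set. Suppose that a polar code has SC block error probability at most $1/4$ on $W$. Each information index then has error probability at most $1/4$, so its capacity is bounded below by Fano's inequality. By Corollary~\ref{cor:count}(ii), the error probability on $W^*$ is at most $n^{-c}$ for large $n$. This is an SC counterpart of the threshold theorem of Tillich and Z\'emor \cite{TZ} for maximum-likelihood decoding.

\smallskip
\noindent\textbf{Remark 3.} The level $h$ is obtained by compactness. We give no explicit bound on it, or on the resulting constants, in terms of $C_s$. Main channels that violate the moment condition are not covered.

\section{Finite-Length Scaling of Polar Secrecy Codes}\label{sec:scal}

Throughout this section, $(W^*,W)$ is a strict pair, $P_e\in(0,1)$ is fixed, and $n$ is large.

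\subsection{The MIS Leakage}

The next theorem covers both families of codes in \cite{MA}: the standard code, and its modification for rates above the secrecy capacity.

\begin{theorem}\label{thm:leak}
Suppose that $\cA\cup\cR\supseteq\cG_n(W^*,P_e/n)$ and $\cR\subseteq\cG_n(W,P_e/n)$. For a uniform message,
\[
nC(W)-r-\eta_n\le I(\bU;\bZ)\le nC(W)-r+P_e .
\]
\end{theorem}
\begin{IEEEproof}
Let $\cE=\{i:Z(W^*_i)C_i\ge n^{-4}\}$ and $\cT=\{i\notin\cE:C_i\ge1/n\}$. Since $\sum_iC_i=nC(W)$, Proposition~\ref{prop:id} and Corollary~\ref{cor:count} show that every $\cD\supseteq\cT$ satisfies
\begin{equation}\label{eq:T}
I_\cD\ge nC(W)-|\cE|-1\ge nC(W)-\eta_n .
\end{equation}
Every $i\in\cT$ has $Z(W_i^*)<n^{-3}$, so $\cT\subseteq\cA\cup\cR$. Hence $nC(W)-\eta_n\le I_{\cA\cup\cR}\le nC(W)$. Also $r-P_e\le I_\cR\le r$, since $C_i\ge1-Z(W_i)$. Subtracting proves the theorem.
\end{IEEEproof}

For the standard code, $\cR=\cG_n(W,P_e/n)$, and $\Delta_n=C(W)-r/n$ is the gap to capacity of a polar code on Eve's channel. The theorem says that the leakage is $n\Delta_n$ up to $\pm\eta_n$. Thus, for any $\mu>1$,
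\[
\Delta_n=n^{-1/\mu+o(1)}\iff I(\bU;\bZ)=n^{1-1/\mu+o(1)} .
\]
When $0<C(W)<1$, every index set with $\sum Z(W_i)\le P_e$ has gap $\Omega(n^{-1/3.579})$ \cite{Hassani}. So in this case the standard code leaks $\Omega(n^{0.72})$ bits.

\subsection{A Converse for All Index Sets}

Let $K_n$ be the largest size of a set $\cD$ with $\sum_{i\in\cD}Z(W_i^*)\le P_e$.

\begin{theorem}\label{thm:conv}
Among all polar secrecy codes with $\sum_{i\in\cA\cup\cR}Z(W_i^*)\le P_e$, the largest equivocation of a uniform message satisfies
\[
K_n-nC(W)\le\max H(\bU|\bZ)\le K_n-nC(W)+\eta_n .
\]
\end{theorem}
\begin{IEEEproof}
For the lower bound, take $|\cA|=K_n$ and $\cR=\emptyset$.

For the upper bound, let $\cD=\cA\cup\cR\cup\cT$. Its Bhattacharyya sum is at most $P_e+n^{-2}\le P_e(1+1/n)$. Deleting the largest term multiplies the sum by at most $1-1/n$. Hence $|\cD|\le K_n+1$. By Proposition~\ref{prop:id},
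\[
H(\bU|\bZ)\le|\cA\cup\cR|-I_{\cA\cup\cR}\le|\cD|-I_\cD ,
\]
and \eqref{eq:T} completes the proof.
\end{IEEEproof}

In terms of the secrecy rate $R_s=k/n$, every such code obeys
\[
(C_s-R_s)+\frac{I(\bU;\bZ)}n\ge C(W^*)-\frac{K_n}n-\frac{\eta_n}n .
\]
No choice of $(\cA,\cR)$ can therefore avoid Bob's gap to capacity: it is paid either in rate or in leakage. By Theorem~\ref{thm:leak}, the bound is attained up to $\eta_n/n$ when $\cA\cup\cR$ consists of Bob's $K_n$ best indices and $\cR$ is any subset of $\cG_n(W,P_e/n)$.

\smallskip
\noindent\textbf{Remark 4.} Corollary~\ref{cor:count} also removes the need for chaining on strict pairs, if polynomially small error and leakage suffice. Put $i$ in $\cA$ when $Z(W_i^*)$ and $C_i$ are both at most $n^{-2}$. Put each remaining index in $\cR$ if $Z(W_i^*)\le C_i$, and freeze it otherwise. The rate tends to $C_s$ by the polarization estimates in \cite{MV}. Bob's union bound and the leakage bound $\sum_{i\notin\cR}C_i$ of \cite{MV} are each at most $1/n+n^{-c}$.

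\section{Beyond Degraded Wiretap Channels}\label{sec:beyond}

Without degradation, a positive fraction of the indices may be good for Eve and bad for Bob. If this does not happen, then any strict improvement of Bob's channel restores the bounds above.

\begin{theorem}\label{thm:dich}
Let $(W^*,W')$ be a strict pair and let $W$ be any BMS channel. At least one of the following holds:
\begin{itemize}
\item[(i)] $\Omega(n)$ indices satisfy $Z(W_i')\ge1/2$ and $C(W_i)\ge1/2$;
\item[(ii)] the conclusions of Theorem~\ref{thm:main}, Corollary~\ref{cor:count}, and Theorems~\ref{thm:leak} and~\ref{thm:conv} hold for $(W^*,W)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Suppose that $C(W_s)>C(W'_s)$ for some word $s$. By polarization \cite{Arikan}, the extensions of $s$ that satisfy the two conditions in (i) have limiting fractions $1-C(W_s')$ and $C(W_s)$, respectively. These sum to more than one, which gives (i). This counting argument is from \cite{RSH}.

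Otherwise $C(W_i)\le C(W_i')$ for all $i$. Theorem~\ref{thm:main} for $(W^*,W')$ then gives the same bound for $(W^*,W)$, and the later proofs use only that bound.
\end{IEEEproof}

We close with the quantum polar codes of Renes, Dupuis and Renner \cite{RDR}. A Pauli channel induces two BMS channels with finite outputs: an amplitude channel $A$, and a phase channel $P$ whose receiver knows the amplitude error. The input qubit $s$ sees the bit-channels $A_s$ and $P_{\bar s}$. It carries data if both are good. It can be frozen in one basis if the other is good, and it requires a preshared entangled pair if both are bad.

\begin{theorem}\label{thm:pauli}
Let $A^p,P^p$ be finite-output BMS channels indexed by $p$ in an open interval. Suppose that, as $p$ increases, each is degraded and its capacity strictly decreases. There is a threshold $p^*$, possibly an endpoint of the interval, with the following properties.
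\begin{itemize}
\item[(i)] If $p<p^*$, then $\sum_s\min\{Z(A^p_s),Z(P^p_{\bar s})\}\le n^{-c}$ for some $c>0$ and all large $n$, where $s$ ranges over the $n$ indices.
\item[(ii)] If $p>p^*$, then $\Omega(n)$ indices have both parameters at least $1/2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $p^*$ be the supremum of the $p$ for which $C(A^p_s)+C(P^p_{\bar s})\ge1$ for all words $s$, or the left endpoint if there is no such $p$. For $p>p^*$ this condition fails at some word, and the counting argument above gives (ii).

For $p<p^*$, choose $p'>p$ satisfying the condition. Apply Theorem~\ref{thm:sep} to $(A^p,A^{p'})$ and to $(P^p,P^{p'})$. By \eqref{eq:basic}, all words $s$ of some fixed length satisfy
\[
Z(A^p_s)+Z(P^p_{\bar s})<M(A^{p'}_s)+M(P^{p'}_{\bar s})\le1 .
\]
For each of them, choose $Z(A_s^p)<a<b<1-Z(P^p_{\bar s})$. After appending a word $v$, the two parameters are at most $f_v(a)$ and $1-f_v(b)$. Lemma~\ref{lem:bec} and the summ
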